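# Monte Carlo Integration With Subsampling: Lower Bounds and Exact Rates

Claude

*Autonomous unpublished manuscript*

The likelihood estimator of Tan (2006) reweights all $n$ proposals of a Metropolis-Hastings run. Its quadratic cost is reduced by computing the weights within subsamples of size $m$. This article determines how small $m$ can be for stationary, geometrically ergodic random walk Metropolis chains in fixed dimension. The target has tails $\exp(-\|x\|^a)$ on the logarithmic scale, with $a\ge1$. The increments have tails of the same order with relative scale $s$, or lighter tails ($s=0$). Let $m=n^\theta$ and $\gamma=\{\theta^{1/a}+s(1-\theta)^{1/a}\}^a$. If $\gamma<1/2$, no nonnegative multiple importance sampling weights that each consult at most $m$ states, even adaptively, achieve error $n^{-\gamma-\varepsilon}$ for all smooth bounded integrands. For $0<\theta<1$, subsampling attains the exponent $\min(\gamma,1/2)$. In particular, a constant $m$ loses the root-$n$ rate for a normal target with the usual scaling in every dimension from 12 on. We also construct weights of unequal cost that restore this rate with a linear expected number of density evaluations.

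**Key Words:** Balance heuristic; Computational cost; Importance sampling; Metropolis-Hastings sampling; Normalizing constant; Rate of convergence.

## 1. INTRODUCTION

Let $q(x)$ be a positive function on a state space $\mathcal X$ with baseline measure $\mu_0$, and write $I(\varphi)=\int\varphi q\,d\mu_0$. We wish to compute the normalizing constant $Z=I(1)$ and expectations $E_p(\varphi)=I(\varphi)/Z$ under the density $p=q/Z$. Step $i$ of a Metropolis-Hastings sampler draws $y_i$ from a proposal density $\rho(\cdot;x_{i-1})$. It sets $x_i=y_i$ with probability $\alpha(x_{i-1},y_i)$ and $x_i=x_{i-1}$ otherwise, where

$$\alpha(x,y)=1\wedge\frac{q(y)\rho(x;y)}{q(x)\rho(y;x)}.$$

Building on Kong et al. (2003), Tan (2006) estimated $\mu_0$ by placing mass $1/\sum_{j=1}^n\rho(y_i;x_{j-1})$ at each $y_i$. This takes $n^2$ density evaluations. For $n=bm$, his subsampled version uses the groups $G_g=\{g,b+g,\ldots,(m-1)b+g\}$, $1\le g\le b$, and gives

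$$\tilde I(\varphi)=\frac1b\sum_{g=1}^b\sum_{i\in G_g}\frac{\varphi(y_i)q(y_i)}{\sum_{j\in G_g}\rho(y_i;x_{j-1})},\qquad \tilde Z=\tilde I(1),\qquad\tilde E(\varphi)=\frac{\tilde I(\varphi)}{\tilde Z}. \tag{1.1}$$

The cost is now $nm$. In his simulations, subsampling was more accurate than grouping into consecutive blocks at equal cost. He suggested holding $m$ fixed as $n$ grows, provided that $m$ is moderately large and the mixtures cover the target adequately. No rate of convergence was given for (1.1).

The closest theory concerns the extreme cases or independent draws. Rudolf and Sprungk (2020) proved a central limit theorem for $m=1$ under a second-moment condition. Schuster and Klebanov (2021) proved one for the idealized estimator that uses the limiting mixture. For independent draws, Elvira et al. (2015) showed that the variance with partial mixtures lies between those of the two extremes. Medina-Aguayo and Everitt (2019) gave variance bounds for random proposal densities bounded away from zero and infinity. Aeckerle-Willems, Klebanov, and Weissmann (2026) bounded the error of fresh draws from a kernel mixture. Their negative result uses a fixed number of kernels and a target that changes with $n$.

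We fix the target and the sampler, and ask what accuracy is possible when each weight consults only $m$ states. Section 2 gives an inequality for every nonnegative multiple importance sampling scheme. Section 3 turns it into a sharp rate for random walk samplers, under the tail and mixing conditions (C1)–(C3). Subsampling has the best possible exponent in this class, but when the increments are short, $m$ must grow polynomially to match the rate of the crude Monte Carlo average. We find the exact power, and then show how to avoid the cost by spending unequal effort on the weights. All proofs are in the Appendix.

## 2. GENERAL METROPOLIS-HASTINGS SAMPLING

Throughout, $\mathcal X$ is a standard Borel space and the chain is stationary. Let $P$ be its transition kernel, and write $p(A)=\int_Ap\,d\mu_0$. The mixing coefficients are

$$\beta_\ell=\int D_\ell\,p\,d\mu_0,\qquad D_\ell(x)=\sup_A|P^\ell(x,A)-p(A)|.$$

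### 2.1 WEIGHTING SCHEMES

Write $\mathbf x=(x_0,\ldots,x_{n-1})$. Following Veach and Guibas (1995), a *weighting scheme* consists of measurable functions satisfying

$$\omega_i(y;\mathbf x)\ge0,\qquad\sum_{i=1}^n\omega_i(y;\mathbf x)\le1\quad\text{for all }y\text{ and }\mathbf x. \tag{2.1}$$

It estimates $\mu_0$ by placing mass $W_i=\omega_i(y_i;\mathbf x)/\rho(y_i;x_{i-1})$ at $y_i$. Thus

$$\hat I(\varphi)=\sum_{i=1}^nW_i\varphi(y_i)q(y_i),\qquad\hat Z=\hat I(1),\qquad\hat E(\varphi)=\hat I(\varphi)/\hat Z.$$

Equality in (2.1) is the usual condition for unbiasedness with independent draws. The inequality allows for points that no proposal density covers.

A scheme has *budget* $m$ if, given $i$ and $y$, the value $\omega_i(y;\mathbf x)$ can be computed by reading at most $m$ coordinates of $\mathbf x$. Each coordinate may be chosen after seeing the previous ones. The computation may use complete knowledge of $q$, $Z$, and $\rho$, but the same weights serve all integrands. The estimator (1.1) has budget $m$, as does blocking with blocks of length $m$.

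### 2.2 A BOUND ON THE ESTIMATED MASS

The first result says that local changes to a path cannot attract much weight in total.

**Lemma 1.** *Consider a scheme with budget $m$ and an integer $\ell\ge1$. For each $i$, let $\mathbf x^{(i)}$ agree with $\mathbf x$ outside the coordinates $i-\ell,\ldots,i+\ell-1$. Then $\sum_i\omega_i(y;\mathbf x^{(i)})\le8m\ell$ for every $y$.*

The idea is related to the bound of block sensitivity by decision tree depth (Nisan 1991). For a rapidly mixing chain, forcing a particular state and proposal at one time is nearly a local change. This leads to the following inequality.

**Theorem 1.** *For every scheme with budget $m$, all measurable sets $A$ and $T$, and every integer $\ell\ge1$,*

$$E\sum_{i=1}^nW_i\,p(y_i)\,1\{x_{i-1}\in A,\ y_i\in T\}\le8m\ell\,p(A)\,p(T)+4n\beta_\ell. \tag{2.2}$$

Suppose that the last term is negligible, and that in a run of length $n$ the set $T$ is reached only from a set $A$ with $m\ell\,p(A)\ll1$. Then the estimator misses almost all the mass of $T$, however many proposals fall there.

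A simpler bound covers unequal groups fixed in advance. Let $H_i$ be a nonrandom set of indices containing $i$, and let $W_i=|H_i|/\{n\sum_{j\in H_i}\rho(y_i;x_{j-1})\}$. Keeping only the term $j=i$ shows that the left side of (2.2) is at most $m\,p(A)p(T)$, where $m$ is now the *average* of the $|H_i|$. Theorem 2 below therefore holds for these weights as well.

## 3. RANDOM WALK METROPOLIS SAMPLING

Let $\mathcal X=\mathbb R^d$ with Lebesgue measure, and let $\rho(y;x)=k(y-x)$ for a symmetric density $k$. Fix $a\ge1$ and a norm $\|\cdot\|$. We use three conditions.

* **(C1)** The density $p$ is bounded away from zero and infinity on bounded sets, and $-\log p(x)/\|x\|^a\to1$ as $\|x\|\to\infty$.
* **(C2)** The density $k$ is bounded by $K$ and is bounded away from zero near the origin. One of two cases holds. In the first, $-\log k(z)/\|z\|^a\to\infty$, and we set $s=0$. In the second, $k$ is bounded away from zero on bounded sets, $-\log k(z)/\|z\|_*^a\to1$ for some norm $\|\cdot\|_*$, and we set $s=\min_{z\ne0}\|z\|/\|z\|_*$.
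* **(C3)** The coefficients $\beta_\ell$ decay geometrically.

Geometric ergodicity implies (C3) (Nummelin and Tuominen 1982). Under these conditions the crude average has error $O_P(n^{-1/2})$ for every $\varphi$ of polynomial growth. Let $e$ be a vector with $\|e\|=1$ that attains the minimum in (C2), or any unit vector if $s=0$.

Define

$$\gamma(\theta)=\{\theta^{1/a}+s(1-\theta)^{1/a}\}^a,\qquad0\le\theta\le1. \tag{3.1}$$

Informally, $n^\theta$ states extend to radius $(\theta\log n)^{1/a}$. The chain visits that radius about $n^{1-\theta}$ times, and the longest of those jumps in direction $e$ adds $s\{(1-\theta)\log n\}^{1/a}$. The target mass beyond is about $n^{-\gamma(\theta)}$.

If $s^a<1/2$, then $\gamma$ is strictly increasing on $[0,1/2]$ and $\gamma(\theta)\ge\theta$. Hence $\gamma$ crosses $1/2$ at a unique $\theta_*\in(0,1/2]$. If $s^a\ge1/2$, then $\gamma(\theta)>1/2$ for all $\theta>0$ by concavity of $\gamma^{1/a}$, and we set $\theta_*=0$.

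### 3.1 LOWER BOUND FOR ALL SCHEMES

**Theorem 2.** *Assume (C1)–(C3) and $\gamma(\theta)<1/2$. For every sequence of weighting schemes with budget $m\le n^{\theta+o(1)}$, there is a bounded function $\varphi$, with bounded derivatives of all orders, such that for every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \mathrm{pr}\{|\hat I(\varphi)-I(\varphi)|\le n^{-\gamma(\theta)-\varepsilon}\}=0.$$

*If $\hat Z$ is consistent, the same holds for $\hat E(\varphi)-E_p(\varphi)$.*

The function $\varphi$ does not depend on $n$. In fact, almost every draw from one explicit distribution of functions will do. Thus a budget $n^\theta$ with $\theta<\theta_*$ cannot give root-$n$ accuracy for all smooth bounded integrands.

### 3.2 EXACT RATE OF SUBSAMPLING

Let $\nu(y)=\int k(y-x)p(x)\,dx$ and $w=q/\nu$, and define

$$\Lambda_n(\varphi)=\frac1n\sum_{i=1}^n\big[(\varphi w)(y_i)-E\{(\varphi w)(y_i)\mid x_{i-1}\}\big].$$

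For $\varphi$ of polynomial growth, the summands are stationary, ergodic, square-integrable martingale differences. Hence $\sqrt n\,\Lambda_n(\varphi)$ is asymptotically normal with the stratified sampling variance $\sigma^2(\varphi)=E\,\mathrm{var}\{(\varphi w)(y_1)\mid x_0\}$ (Billingsley 1961).

**Theorem 3.** *Assume (C1)–(C3), and let $\varphi$ have polynomial growth.*

*(a) If $m=n^{\theta+o(1)}$ with $0<\theta<1$, then for every $\varepsilon>0$,*

$$\tilde I(\varphi)-I(\varphi)=\Lambda_n(\varphi)+O_P(n^{-\gamma(\theta)+\varepsilon})+o_P(n^{-1/2}).$$

*In particular, $\sqrt n\{\tilde I(\varphi)-I(\varphi)\}$ converges in law to $N(0,\sigma^2(\varphi))$ if $\theta>\theta_*$.*

*(b) If $s^a>1/2$, then $\tilde I(\varphi)-I(\varphi)=O_P(n^{-1/2})$ for every sufficiently large fixed $m$.*

Results for $\tilde E(\varphi)$ follow by applying the theorem to $1$ and to $\varphi-E_p(\varphi)$.

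For $0<\theta<\theta_*$, Theorems 2 and 3 match. Neither blocking nor any other scheme with the same budget has a better worst-case exponent than subsampling. Above $\theta_*$, the limit law does not depend on $\theta<1$.

For subsampling with $s>0$, the slow rate also holds for ordinary integrands, with probability tending to one.

**Theorem 4.** *Assume (C1)–(C3) with $s>0$. Let $m=n^{\theta+o(1)}$ with $\gamma(\theta)<1/2$; fixed $m$ corresponds to $\theta=0$. Let $\varphi$ have polynomial growth, with $\liminf|\varphi(y)|>0$ as $y\to\infty$ within unit distance of the ray $\{te:t\ge0\}$. Then for every $\varepsilon>0$ and all functions $c_n$ of $(x_0,\ldots,x_n)$,*

$$\mathrm{pr}\{|\tilde I(\varphi)-c_n|\le n^{-\gamma(\theta)-\varepsilon}\}\to0.$$

*If $\varphi-E_p(\varphi)$ satisfies the condition on $\varphi$, then $\mathrm{pr}\{|\tilde E(\varphi)-E_p(\varphi)|\le n^{-\gamma(\theta)-\varepsilon}\}\to0$.*

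Since $c_n$ is arbitrary, no additive correction computed from the states can repair $\tilde I(\varphi)$. Together, Theorems 3 and 4 give, for $s>0$ and $0<\theta<\theta_*$,

$$\frac{\log|\tilde Z-Z|}{\log n}\to-\gamma(\theta)\quad\text{in probability.}$$

The same limit holds for the error in estimating any probability strictly between 0 and 1.

### 3.3 LINEAR COST WITH UNEQUAL EFFORT

Theorem 2 forces some weights to be expensive, but most can be cheap. We combine inverse sampling (Haldane 1945) with Russian roulette (Hammersley and Handscomb 1964). Waiting times were used in a related way by Douc and Robert (2011) to estimate reciprocal acceptance probabilities.

Arrange each group $G_g$ in a circle, and choose $M>\max(K,1)$. Given $i$ and $y$, let $\rho_0=k(y-x_{i-1})$. Let $\rho_1,\ldots,\rho_{m-1}$ be the corresponding values for the other members of the group, going backward from $i$. Put $S_0=0$, $S_t=\rho_1+\cdots+\rho_t$, and

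$$\omega_i(y;\mathbf x)=\frac1{nM}\sum_{t=0}^{m-1}\min\{\rho_0,(M-S_t)_+\}. \tag{3.2}$$

These weights satisfy (2.1), as shown in the Appendix. For each $i$:

* Draw an independent indicator $\zeta_i$ with mean $\pi(y_i)$, where $\pi=1\wedge(M\sqrt q)$.
* If $\zeta_i=1$, compute $W_i$ from (3.2), stopping as soon as $S_t\ge M$.

The estimator is $\breve I(\varphi)=\sum_i\zeta_iW_i\varphi(y_i)q(y_i)/\pi(y_i)$.

**Theorem 5.** *Assume (C1)–(C3). Let $\varphi$ have polynomial growth, and let $m=n^{\theta+o(1)}$ with $1/2<\theta<1$. The expected number of evaluations of $k$ is $O(nM^2)$. For fixed $M$, $\breve I(\varphi)-I(\varphi)=O_P(n^{-1/2})$. If $M\to\infty$ with $M=n^{o(1)}$, then*

$$\breve I(\varphi)-I(\varphi)=\Lambda_n(\varphi)+o_P(n^{-1/2}).$$

Linear cost therefore gives the root-$n$ rate. Any superlinear cost gives the variance $\sigma^2(\varphi)$. No further evaluation of $q$ is needed, and neither $a$ nor $s$ has to be known. Roulette alone cannot evade Theorem 2, because it leaves the expectation in (2.2) unchanged.

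### 3.4 EXAMPLES

In each example, (C3) follows from Jarner and Hansen (2000). They proved geometric ergodicity when $k$ is bounded away from zero near the origin and $p$ is positive and continuously differentiable, under two conditions at infinity. The radial derivative of $\log p$ must tend to $-\infty$, and the cosine of the angle between $x$ and $\nabla p(x)$ must have negative upper limit.

#### 3.4.1 Normal Target

Let the target be $N(0,V)$ and the increments $N(0,s^2V)$. Then $a=2$, and for $s^2<1/2$,

$$\theta_*=\frac{(1-s\sqrt{1+2s^2})^2}{2(1+s^2)^2}.$$

Tan's normal example has $s=1.5$, so Theorem 3(b) supports a constant $m$ there. The usual scaling $s=2.38/\sqrt d$ (Roberts, Gelman, and Gilks 1997) gives Table 1. A large constant $m$ gives root-$n$ accuracy for $d\le11$. For $d\ge12$ and every constant $m$, the error of $\tilde Z$ exceeds $n^{-s^2-\varepsilon}$ with probability tending to one.

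Table 1. Critical Exponent for the Subsample Size When $s=2.38/\sqrt d$

| $d$ | 11 | 12 | 20 | 50 | 100 | 1,000 |
|---|---|---|---|---|---|---|
| $s^2$ | 0.515 | 0.472 | 0.283 | 0.113 | 0.057 | 0.006 |
| $\theta_*$ | 0 | 0.0004 | 0.034 | 0.159 | 0.251 | 0.422 |

#### 3.4.2 Logit Regression

Tan's logit example has independent $N(0,100^2)$ priors and increments $N(0,4V)$, where $V$ is the variance of the normal approximation. The log-likelihood has bounded gradient, so the prior determines the tails. Thus $a=2$ and $s^2=4\lambda_{\min}(V)/100^2$.

Every constant $m$ loses the root-$n$ rate if $\lambda_{\min}(V)<1250$. The matrix $V$ is not reported, but his Table 6 indicates a posterior variance near 50 for one coefficient. If $\lambda_{\min}(V)\le50$, then $\theta_*>0.35$. This asymptotic statement does not contradict the gains he observed at $n=5{,}000$.

#### 3.4.3 Uniform Increments

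Take a normal target in any dimension, with increments uniform on a centered cube of any size. Then $s=0$, $\gamma(\theta)=\theta$, and $\theta_*=1/2$. A constant budget gives no polynomial rate for some smooth bounded integrand. For root-$n$ accuracy on all such integrands, subsampling with $n^{3/2+\varepsilon}$ evaluations suffices and $n^{3/2-\varepsilon}$ does not.

## 4. SUMMARY

Under (C1)–(C3), a constant subsample size can retain the root-$n$ rate when $s^a>1/2$, and cannot when $s^a<1/2$. In the latter case the critical size is $n^{\theta_*}$. For $0<\theta<\theta_*$, the best worst-case error exponent among nonnegative weighting schemes with budget $n^\theta$ is $\gamma(\theta)$, and subsampling attains it. Adapting the effort to each proposal restores root-$n$ accuracy at linear expected cost.

The exponents ignore factors $n^{o(1)}$, which may be large in high dimensions. We have not settled whether root-$n$ accuracy holds at $\theta=\theta_*>0$, or for constant $m$ at $s^a=1/2$. Theorem 2 does not cover signed weights, such as those of regression estimators.

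## APPENDIX

**Proof of Lemma 1:** Call $\{i-\ell,\ldots,i+\ell-1\}$ the window of $i$. Mark each index independently with probability $\tau=1/(4m\ell)$. Form a random path $\mathbf x'$ as follows. A coordinate lying in a marked window is copied from $\mathbf x^{(j)}$, where $j$ is the smallest marked index whose window contains it. All other coordinates are copied from $\mathbf x$.

Let $R_i$ be the set of coordinates read in computing $\omega_i(y;\mathbf x^{(i)})$. At most $2m\ell$ windows meet $R_i$. With probability at least $\tau(1-2m\ell\tau)=\tau/2$, the index $i$ is marked and no other window meeting $R_i$ is marked. Then $\mathbf x'$ agrees with $\mathbf x^{(i)}$ on $R_i$, so the two computations of $\omega_i$ coincide. By (2.1),

$$1\ge E\sum_i\omega_i(y;\mathbf x')\ge\frac\tau2\sum_i\omega_i(y;\mathbf x^{(i)}).\qquad\square$$

**Proof of Theorem 1:** Assume $p(A)>0$, and extend the stationary chain to all integer times. Define a path law $P_{i,y}$ as follows. Draw $x_{i-1}$ from $p$ conditioned on $A$. Set $x_i=y$ with probability $\alpha(x_{i-1},y)$, and $x_i=x_{i-1}$ otherwise. Then run $P$ independently backward from $x_{i-1}$ and forward from $x_i$.

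By reversibility, and after cancelling $\rho(y;x_{i-1})$, the left side of (2.2) is at most

$$p(A)\int_Tp(y)\sum_iE_{i,y}\,\omega_i(y;\mathbf x)\,d\mu_0(y). \tag{A.1}$$

Under $P_{i,y}$ we have $x_i\in\{x_{i-1},y\}$. Hence the law of $(x_{i-1-\ell},x_{i+\ell})$ is within total variation distance $2\beta_\ell/p(A)+D_\ell(y)$ of $p\otimes p$. Under stationarity it is within $\beta_{2\ell+1}\le\beta_\ell$. Given this pair, the coordinates outside the window of $i$ have the same conditional law in both cases.

We can therefore couple a stationary $\mathbf x$ with $\mathbf x^{(i)}\sim P_{i,y}$ so that they agree outside the window, except with probability at most $3\beta_\ell/p(A)+D_\ell(y)$. Construct these couplings for all $i$, conditionally independently given $\mathbf x$. Replace $\mathbf x^{(i)}$ by $\mathbf x$ whenever its coupling fails. Lemma 1 and $0\le\omega_i\le1$ give

$$\sum_iE_{i,y}\,\omega_i(y;\mathbf x)\le8m\ell+n\{3\beta_\ell/p(A)+D_\ell(y)\}.$$

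Substitution in (A.1) proves the theorem. $\square$

**Preliminaries for Theorems 2–5:** By scaling, take $Z=1$; for Theorem 5 this only changes $M\sqrt q$ by a constant factor. Write $u=\varphi p$, $L=\log n$, and $\gamma=\gamma(\theta)$. Balls refer to $\|\cdot\|$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

A centered ball of radius $O(L^{1/a})$ has volume at most $n^{o(1)}$. Uniformly on it,

$$p(x)=\exp(-\|x\|^a)\,n^{o(1)},\qquad k(z)=\exp(-\|z\|_*^a)\,n^{o(1)}\quad\text{if }s>0.$$

Since $k$ is bounded below near the origin, for every $\eta>0$ there is a $C$ such that

$$\nu(y)\ge C^{-1}\exp\{-(1+\eta)\|y\|^a\},\qquad (p+|u|+u^2/\nu)(y)\le C\exp\{-(1-\eta)\|y\|^a\}. \tag{A.2}$$

Thus the integrals of $p$, $|u|$, and $u^2/\nu$ over $\{\|y\|^a>tL\}$ are at most $n^{-t+o(1)}$. That of $u^2$ is at most $n^{-2t+o(1)}$.

Put $h_c(t)=t^{1/a}+s(c-t)^{1/a}$. Note that $\gamma<1/2$ implies $\theta<1/2$ and $s<1$.

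**Lemma 2.** *Let $0<s\le1$, $0<t\le c/2$, and $v\ge h_c(t)$ be fixed. Uniformly for $\|x\|^a\le tL$ and $\|y-vL^{1/a}e\|\le2$, we have $p(x)k(y-x)\le n^{-c+o(1)}$.*

**Proof:** Write $\|x\|^a=t'L$. Differentiation shows that $h_c$ is nondecreasing on $[0,c/2]$, so $v\ge h_c(t')$. Since $s\|z\|_*\le\|z\|$, with equality at $e$,

$$s\|y-x\|_*\ge(v-t'^{1/a})L^{1/a}-2\ge s\{(c-t')L\}^{1/a}-2.$$

Hence $k(y-x)\le n^{-(c-t')+o(1)}$, while $p(x)=n^{-t'+o(1)}$. $\square$

We use a standard consequence of the Markov property. Consider $N$ stretches of consecutive triples $(x_{i-1},y_i,x_i)$, each beginning at least $\ell$ transitions after the previous one ends. Their joint law is within $N\beta_\ell$ of that of independent stationary stretches. In particular, the triples of one group are independent up to a negligible error when $b$ grows polynomially.

A star denotes the law of a group of $m$ independent stationary triples. Let $X$ denote the $m$ states from which the group's proposals are drawn, and let $\nu_m(y)=m^{-1}\sum_{x\in X}k(y-x)$. For $f\ge0$, possibly depending on $X$,

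$$E^*\Big\{m^{-1}\sum_if(y_i)\,\Big|\,X\Big\}=\int f\nu_m\,dy. \tag{A.3}$$

**Lemma 3.** *Let $m=n^{\theta+o(1)}$ with $\theta<1$. Let $F$ be a function of $X$, the group's proposals, and independent auxiliary variables, and let $F_g$ be its value on $G_g$. Put $\delta_1=E^*|E^*(F\mid X)|$ and $\delta_2=m\,E^*\mathrm{var}^*(F\mid X)$. Then*

$$b^{-1}\sum_gF_g=O_P\big(\delta_1+\sqrt{\delta_2/n}\big).$$

**Proof:** Treat $g\le b/2$ and $g>b/2$ separately. Each half consists of $m$ stretches separated by at least $\lfloor b/2\rfloor$ transitions. Up to a negligible error, these are $m$ independent stationary chains indexed by $g$. Under that law, each group has the starred law, and the variables $F_g-E^*(F_g\mid X)$ are martingale differences in $g$. Apply Chebyshev's inequality to their sum and Markov's inequality to the sum of the conditional means. $\square$

**Proof of Theorem 2:** Choose a nonzero smooth $\psi$ with $0\le\psi\le1$, supported in $\{\|z\|<1/2\}$. Put $\psi_j(y)=\psi(y-je)$ and

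$$\varphi=\sum_{j\ge1}\xi_j\psi_j,$$

where the $\xi_j$ are independent and uniform on $[-1,1]$. The supports are disjoint, so $\varphi$ and its derivatives are bounded.

Fix $\varepsilon>0$. Set $t=\theta+\eta$, $c=1+\eta$, and $v=h_c(t)+\eta$, with $\eta>0$ so small that $t\le c/2$ and $v^a<\gamma+\varepsilon$. Let $j_n=\lceil vL^{1/a}\rceil$, let $T$ be the ball of radius $1/2$ about $j_ne$, and let $A=\{\|x\|^a>tL\}$. Both $p(T)$ and $I(\psi_{j_n})$ equal $n^{-v^a+o(1)}$.

With probability tending to one, no $i$ has $x_{i-1}\notin A$ and $y_i\in T$. For $s>0$, the expected number of such $i$ is at most $n^{1-c+o(1)}$ by Lemma 2. For $s=0$, such a jump has length at least $\eta L^{1/a}-1/2$, and its probability is negligible.

Apply Theorem 1 with $\ell=\lceil L^2\rceil$. The contribution to $\hat I(\psi_{j_n})$ from states in $A$ has mean at most $n^{-\eta+o(1)}p(T)$. Hence $\hat I(\psi_{j_n})/I(\psi_{j_n})\to0$ in probability.

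Let $\Delta_j=\hat I(\psi_j)-I(\psi_j)$. Then $n^{\gamma+\varepsilon}|\Delta_{j_n}|\to\infty$ in probability, and $\hat I(\varphi)-I(\varphi)=\sum_j\xi_j\Delta_j$. Conditioning on everything except $\xi_{j_n}$ gives

$$E_\xi\,\mathrm{pr}\{|\hat I(\varphi)-I(\varphi)|\le n^{-\gamma-\varepsilon}\mid\xi\}\le E\min\{1,n^{-\gamma-\varepsilon}/|\Delta_{j_n}|\}\to0.$$

By Fatou's lemma, the conclusion holds for almost every $\xi$, simultaneously for all rational $\varepsilon>0$. For $\hat E$, repeat the argument with $\Delta_j=\hat I(\psi_j)/\hat Z-I(\psi_j)$. $\square$

**Proof of Theorem 3:** (a) Write $r=\|y\|/L^{1/a}$, $r_0=\theta^{1/a}$, and $r_1=\gamma^{1/a}$. Define

$$J(r)=\begin{cases}r^a,&0\le r\le r_0,\\ \theta+\{(r-r_0)/s\}^a,&r_0<r\le r_1.\end{cases}$$

The second range is empty if $s=0$, and $J\le1$ throughout. Fix a small $\eta\in(0,\theta/4)$ with $r_1-\eta\ge(\theta/4)^{1/a}$.

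*Coverage.* We first show that, uniformly in $y$ with $r\le r_1-\eta$,

$$\mathrm{pr}^*\{\nu_m(y)<n^{-J(r)-\eta}\}\ \text{ is negligible.} \tag{A.4}$$

Take $0<\eta'<\min(\eta,r_0)$ and put $r'=\min(r,r_0-\eta')$. Consider a ball of small fixed radius about the point of norm $r'L^{1/a}$ on the segment from $0$ to $y$. Its probability is $n^{-r'^a+o(1)}$, so its expected number of states is at least a positive power of $n$. By Chernoff's bound, it contains at least half that number, except with negligible probability.

For $x$ in this ball, $k(y-x)$ is bounded below by a constant if $r'=r$. This is always the case when $s=0$. Otherwise $k(y-x)\ge n^{-\{(r-r')/s\}^a+o(1)}$. Taking $\eta'$ small enough gives (A.4).

*Truncation.* Choose $C>r_1$ so large that all proposals lie in the centered ball of radius $CL^{1/a}$ with probability tending to one. Let $\mathcal G$ be the part of this ball where $\nu_m\ge n^{-1-\eta}$. By (A.3), the expected number of proposals in the ball but outside their group's $\mathcal G$ is at most $n^{-\eta+o(1)}$. Put

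$$\Delta=u\Big(\frac{1_{\mathcal G}}{\nu_m}-\frac1\nu\Big),\qquad F=\frac1m\sum_i\big[\Delta(y_i)+E\{(u/\nu)(y_i)\mid x_{i-1}\}\big]-I(\varphi).$$

With probability tending to one, $b^{-1}\sum_gF_g=\tilde I(\varphi)-I(\varphi)-\Lambda_n(\varphi)$.

*Conditional mean.* By (A.3), $E^*(F\mid X)=-\int_{\mathcal G^c}u\,dy$. Hence (A.2) and (A.4) give $\delta_1\le n^{-(r_1-\eta)^a+o(1)}$.

*Conditional variance.* By conditional independence and (A.3),

$$\delta_2\le\int E^*(\Delta^2\nu_m)\,dy,\qquad E^*(\Delta^2\nu_m)\le u^2E^*(1_{\mathcal G}/\nu_m)+u^2/\nu.$$

We split the integral into three regions.

For $r>r_1-\eta$, use $1_{\mathcal G}/\nu_m\le n^{1+\eta}$. The contribution is at most $n^{1+\eta-2(r_1-\eta)^a+o(1)}+n^{-\theta/4+o(1)}$.

For $(\theta/4)^{1/a}\le r\le r_1-\eta$, (A.4) bounds the first term of the integrand by $n^{J(r)-2r^a+\eta+o(1)}$. On $[0,r_0]$ we have $J(r)-2r^a=-r^a$. On $(r_0,r_1)$ its derivative is

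$$ar^{a-1}\{s^{-a}(1-r_0/r)^{a-1}-2\}.$$

The factor in braces is nondecreasing, so the maximum on $[r_0,r_1]$ is at an endpoint. For $s>0$, the endpoint values are $-\theta$ and $1-2\gamma$. The region therefore contributes at most $n^{\max(-\theta/4,\,1-2\gamma)+\eta+o(1)}$.

For $r^a<\theta/4$, outside the event in (A.4) we have $y\in\mathcal G$ and

$$\Delta^2\nu_m=(u/\nu)^2(\nu_m-\nu)^2/\nu_m\le n^{\theta/4+\eta+o(1)}(\nu_m-\nu)^2.$$

Also $E^*(\nu_m-\nu)^2\le K^2/m$. On the exceptional event, $\Delta^2\nu_m$ is bounded by a power of $n$. The contribution is at most $n^{-3\theta/4+\eta+o(1)}$.

For small enough $\eta$, these bounds give $\delta_1+\sqrt{\delta_2/n}=O(n^{-\gamma+\varepsilon})+o(n^{-1/2})$. Lemma 3 completes part (a).

(b) Let $F=m^{-1}\sum_i(u/\nu_m)(y_i)-I(\varphi)$. Since $k>0$, we have $\delta_1=0$. Let $R=\min_{x\in X}\|x\|$, and choose $\eta>0$ with $\kappa=(1+\eta)^2s^{-a}<2$. We have

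$$1/k(z)\le C\exp\{(1+\eta)(\|z\|/s)^a\},\qquad(\|y\|+R)^a\le(1+\eta)\|y\|^a+CR^a.$$

Keeping only the state of smallest norm in $\nu_m$ gives

$$\delta_2\le\int u^2E^*(1/\nu_m)\,dy\le Cm\,E^*\exp(C'R^a)\int u^2\exp(\kappa\|y\|^a)\,dy,$$

where $C'$ does not depend on $m$. The integral is finite. For large $r$, $\mathrm{pr}^*(R>r)\le\exp(-mr^a/2)$, so the expectation is finite when $m>2C'$. Apply Lemma 3. $\square$

**Proof of Theorem 4:** It suffices to consider $\varepsilon<1-\theta-\gamma$. Put $\delta=n^{-\gamma-\varepsilon}$, $t=\theta+\eta$, $c=1-\eta$, and $v=h_c(t)$. Take $\eta>0$ so small that $t\le c/2$ and $v^a+2\eta<\gamma+\varepsilon$.

Let $B_1$ and $B_2$ be the unit balls about $\{(tL)^{1/a}+2\}e$ and $vL^{1/a}e$. Uniformly for $x\in B_1$ and $y\in B_2$,

$$k(y-x)=n^{\theta-1+2\eta+o(1)},\qquad\alpha(x,y)\to0. \tag{A.5}$$

The rejection probability $\lambda(x)$ equals $n^{o(1)}$ uniformly on $B_1$. Indeed, for every $\tau>0$, the unit ball about $x+\tau L^{1/a}e$ is proposed with probability $n^{-(\tau/s)^a+o(1)}$, and such a proposal is rejected with probability tending to one.

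Call an index $i$ *favorable* if $x_i=x_{i-1}\in B_1$ and the other members $j$ of its group satisfy

$$\max_{j\ne i}\|x_{j-1}\|^a\le tL,\qquad\sum_{j\ne i}1/p(x_{j-1})\le n^{\theta+\eta}. \tag{A.6}$$

Under the starred law, (A.6) has probability tending to one. The first condition follows from a union bound. The second follows from Markov's inequality, because $1\{\|x\|^a\le tL\}/p(x)$ has mean $n^{o(1)}$.

A group has at most one favorable index, and it has one with probability $n^{-\eta+o(1)}$. The groups whose labels are multiples of $\lceil L^2\rceil$ are independent up to a negligible error. With probability tending to one, there are therefore at least $n^{1-\theta-\eta+o(1)}$ favorable indices.

Now condition on $(x_0,\ldots,x_n)$. The proposals become independent, and so do the summands

$$U_i=\frac{u(y_i)}{b\sum_jk(y_i-x_{j-1})}$$

of $\tilde I(\varphi)$, where $j$ runs over the group of $i$. For favorable $i$, with $x=x_{i-1}$, the proposal $y_i$ has density $k(y-x)\{1-\alpha(x,y)\}/\lambda(x)$. By (A.5), it falls in $B_2$ with probability at least $n^{\theta-1+2\eta+o(1)}$.

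On that event, Lemma 2, (A.5), and (A.6) give $\sum_jk(y_i-x_{j-1})\le n^{\theta-1+2\eta+o(1)}$. Hence, for large $n$,

$$|U_i|\ge n^{-v^a-2\eta+o(1)}\ge3\delta.$$

On the other hand, the conditional mean of $|U_i|$ is at most $\int|u|\,dy/\{b\lambda(x)\}=o(\delta)$. So $|U_i|\le\delta$ with conditional probability at least $1/2$.

Let $Q(U)=\sup_z\mathrm{pr}(z\le U\le z+\delta)$, computed conditionally. No interval of length $\delta$ meets both $[-\delta,\delta]$ and $\{z:|z|\ge3\delta\}$. Thus $1-Q(U_i)\ge n^{\theta-1+2\eta+o(1)}$ for favorable $i$. The Kolmogorov-Rogozin inequality for independent variables (Rogozin 1961) states that, with an absolute constant $C$,

$$Q\Big(\sum_iU_i\Big)\le C\Big[\sum_i\{1-Q(U_i)\}\Big]^{-1/2}.$$

With probability tending to one, the right side is at most $n^{-\eta/2+o(1)}$. This proves the first claim.

For the second, write $\tilde E(\varphi)-E_p(\varphi)=\tilde I(\varphi-E_p(\varphi))/\tilde Z$. By (A.3), each group's estimator of $Z$ has starred mean 1. The splitting in the proof of Lemma 3 and Markov's inequality then give $\tilde Z=O_P(1)$. Apply the first claim with $\varepsilon/2$. $\square$

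**Proof of Theorem 5:** Sum (3.2) over a group, and collect the pairs $(i,t)$ according to the member lying $t$ places before $i$. For each such member, the terms telescope to $\min\{M,m\nu_m(y)\}$. Hence

$$\sum_{i\in G_g}\omega_i(y;\mathbf x)=b^{-1}\min\{1,m\nu_m(y)/M\}, \tag{A.7}$$

which implies (2.1).

Under the starred law, condition on $x_{i-1}$ and $y_i=y$. Extend $\rho_1,\rho_2,\ldots$ to an infinite iid sequence in $[0,K]$ with mean $\nu=\nu(y)>0$. Let $N_c=\min\{t:S_t\ge c\}$. From (3.2),

$$N_{M-K}\wedge m\le nMW_i\le N_M\wedge m.$$

For $c\in\{M-K,M\}$ we have $|S_{N_c}-M|\le K$. Since $\mathrm{var}(\rho_1)\le K\nu$, Wald's identities give

$$\nu EN_c\le M+K,\qquad E(S_{N_c}-\nu N_c)^2\le K(M+K).$$

Hence $E(\nu N_c-M)^2\le6KM$. If $m\nu\ge M$, truncating $N_c$ at $m$ does not increase $|\nu N_c-M|$. If $m\nu<M$, then $0\le n\nu W_i\le1$. Therefore

$$E^*\{(n\nu W_i-1)^2\mid x_{i-1},y_i=y\}\le12K/M+1\{m\nu<M\}. \tag{A.8}$$

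The starred expected number of evaluations for one index is at most

$$\int\nu\pi\{1+(M+K)/\nu\}\,dy\le1+(M+K)M\int\sqrt q\,dy.$$

That number never exceeds $m$, so passing to the true law adds a negligible amount. This proves the cost bound.

Apply Lemma 3 to

$$F=\frac1m\sum_i\Big[\frac u\nu(y_i)\Big\{\frac{\zeta_i\,n\nu(y_i)W_i}{\pi(y_i)}-1\Big\}+E\Big\{\frac u\nu(y_i)\,\Big|\,x_{i-1}\Big\}\Big]-I(\varphi),$$

for which $b^{-1}\sum_gF_g=\breve I(\varphi)-I(\varphi)-\Lambda_n(\varphi)$.

By (A.7), $\delta_1\le\int|u|\,\mathrm{pr}^*(m\nu_m<M)\,dy$. Fix $0<\eta<\theta-1/2$. Where $m\nu\ge n^\eta$, the probability is negligible by Chernoff's bound. Elsewhere, $\|y\|^a\ge\{\theta-\eta-o(1)\}L$ by (A.2). Hence $\delta_1\le n^{-\theta+\eta+o(1)}=o(n^{-1/2})$.

Write the first expression in braces as $(\zeta_i/\pi)(n\nu W_i-1)+(\zeta_i/\pi-1)$. Then (A.8) gives

$$\delta_2\le2\int\frac{u^2}\nu\Big[\frac{12K/M+1\{m\nu<M\}}\pi+\frac1\pi-1\Big]dy.$$

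The integrand is at most a constant times $(1+q^{-1/2})u^2/\nu$, which is integrable by (A.2). Thus $\delta_2=O(1)$ for fixed $M$. If $M\to\infty$ with $M=n^{o(1)}$, then $\delta_2\to0$ by dominated convergence. Lemma 3 gives both conclusions. $\square$
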